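# The dimension-free convergence rate of adjoint Broyden methods: singular values and binary partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adjoint tangent rank-1 (ATR1), or adjoint Broyden, updates solve $n$ nonlinear equations with an r-order of at least $\rho_n$, the positive root of $\rho^n(\rho-1)=1$. Since $\rho_n\to1$, we ask what remains of this rate when the dimension is large or infinite. We assume a regular root, a Lipschitz Jacobian, a close starting point, and an initial Jacobian approximation whose relative error is small and compact, with singular values $\tau_1\ge\tau_2\ge\dots$. Then $k$ steps multiply the error by at most $5^k$ times the product of the $k$ largest numbers among the $\tau_m$ and the scaled errors $\varepsilon_0,\varepsilon_1,\varepsilon_1,\varepsilon_2,\varepsilon_2,\dots$. For polynomially or exponentially decaying $\tau_m$ this gives $\varepsilon_k\le(\tau_1\cdots\tau_k)^{1-o(1)}$, the rate known for GMRES on linear problems. If the initial error has finite rank, the worst-case number of correct digits after $k$ steps in $\ell^2$ has the exact order $B_k$, the number of partitions of $2k$ into powers of two. In particular the r-order in $\ell^2$ can be one. This happens even for a $C^\infty$ map started with the exact Jacobian at the root. In the finite rank case, periodic restarts restore an r-order above one.

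**Keywords:** nonlinear equations, quasi-Newton methods, adjoint based update, Hilbert space, singular values, binary partitions

## 1 Convergence of ATR1 methods in high dimension

Let $H$ be a real Hilbert space of finite or infinite dimension, and write $u^T$ for the functional $\langle u,\cdot\rangle$. We want to solve

$$F(x_*)=0,$$

where $F:H\to H$ is continuously differentiable, $F'(x_*)$ has a bounded inverse, and $F'$ is Lipschitz continuous at $x_*$. We study the following method of Schlenkrich, Griewank and Walther [SGW10].

**Algorithm 1 (Full-step ATR1 iteration)** *Given $x_0$ and $A_0$, compute for $i=0,1,2,\dots$*

$$s_i=-A_i^{-1}F(x_i),\qquad x_{i+1}=x_i+s_i,\qquad A_{i+1}=A_i+P_i\,(F'(x_{i+1})-A_i).$$

*Here $P_i$ is the orthogonal projector onto the span of*

- *(i) $\sigma_i=F(x_{i+1})$ for the residual update, or*
- *(ii) $\sigma_i=(F'(x_{i+1})-A_i)s_i$ for the tangent update.*

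For $H=\mathbb R^n$, Griewank, Schlenkrich and Walther [GSW06] proved that the r-order $\liminf_k|\ln\|x_k-x_*\||^{1/k}$ is at least $\rho_n$, and that $\rho_n-1\sim\ln(n)/n$. This exceeds the order $2^{1/(2n)}$ that follows from Gay's theorem for Broyden's method [Gay79]. Both results concern runs that are long compared with $n$, whereas large problems are usually solved in far fewer than $n$ steps.

Less is known without reference to the dimension. Griewank [Gri87] proved q-superlinear convergence of Broyden-like methods in Hilbert space when the initial Jacobian error is compact, and related the speed to its singular values. Lin, Ye and Zhang [LYZ21] gave the explicit bound $(C/\sqrt k)^k$ for Broyden's method, where $C$ involves the Frobenius norm of the initial error. The dimension-free estimates known to us for least change updates on nonlinear problems guarantee only $O(k\ln k)$ correct digits after $k$ steps, however fast the singular values decay.

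For linear problems much more is true. Moret [Mor97] bounded the GMRES residual, up to a geometric factor, by the product of the first $k$ singular values of the compact part of the operator. An implementation of the adjoint Broyden method reduces to GMRES on affine systems [GSW07]. Moreover, if $F$ is affine and $A_0-F'$ has rank $r$, each nontrivial ATR1 update lowers that rank, so Algorithm 1 needs at most $r+1$ steps.

This suggests two questions. Does the product of the singular values still govern Algorithm 1 on nonlinear problems? Can $n$ be replaced by the rank $r$ in the r-order of [GSW06]? We show that the first answer is yes for all polynomial and exponential decay rates, and that the second answer is no. Both are explained by one recursion.

Algorithm 1 is invariant under affine changes of the variable and under multiplication of $F$ by a scalar. We may therefore normalize so that $x_*=0$ and

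$$F(0)=0,\qquad \|F'(x)-I\|\le\|x\|\quad\text{for }\|x\|\le\|x_0\|. \tag{1}$$

We put

$$\varepsilon_i=\|x_i\|,\qquad E_i=A_i-I,\qquad J_i=F'(x_i)-I,\qquad N(x)=F(x)-x .$$

In the original variables, $E_i=A_iF'(x_*)^{-1}-I$, and $\varepsilon_i$ is $\|F'(x_*)(x_i-x_*)\|$ times a Lipschitz constant.

**Definition 2 (Problem class)** *Let $0<\bar\varepsilon\le1/20$, and let $\tau=(\tau_m)_{m\ge1}$ be a non-increasing null sequence with $\tau_1\le1/8$. A problem $(F,x_0,A_0)$ is of class $(\bar\varepsilon,\tau)$ if (1) holds, $\varepsilon_0\le\bar\varepsilon$, and $E_0$ is compact with $m$-th singular value at most $\tau_m$ for every $m$.*

Local linear convergence is known from [SGW10]. We need it with explicit constants.

**Lemma 3** *On a problem of class $(\bar\varepsilon,\tau)$, Algorithm 1 is well defined for both updates, and $\varepsilon_{i+1}\le\varepsilon_i/4$.*

**Proof:** By (1) we have $\|J_i\|\le\varepsilon_i$ and $\|N(x_i)\|\le\varepsilon_i^2/2$. The iteration reads

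$$x_{i+1}=(I+E_i)^{-1}(E_ix_i-N(x_i)),\qquad E_{i+1}=(I-P_i)E_i+P_iJ_{i+1}. \tag{2}$$

By induction $\|E_i\|\le\frac18+\sum_{j=1}^i\varepsilon_j<\frac17$, and hence $\varepsilon_{i+1}\le\frac76\left(\frac17+\frac1{40}\right)\varepsilon_i\le\varepsilon_i/4$. $\square$

The proof in [GSW06] follows one $n\times n$ determinant along the iteration. We follow the volumes spanned by $E_i$ in all dimensions at once. In effect, step $i$ uses up one singular value of $E_i$ and creates two new ones, of sizes at most about $\varepsilon_i$ and $\varepsilon_{i+1}$.

## 2 Main Result

For $0<\bar\varepsilon<1$ and $1>\tau_1\ge\tau_2\ge\dots\ge0$, define $g_k=g_k(\bar\varepsilon,\tau)$ by

$$g_0=\bar\varepsilon,\qquad g_k=g_0\max_{0\le m\le k}\ \tau_1\cdots\tau_{k-m}\prod_{l=1}^m g_{\lfloor l/2\rfloor}. \tag{3}$$

By induction, $g_k$ is positive and strictly decreasing in $k$. It is non-decreasing in $\bar\varepsilon$ and in each $\tau_m$, and $g_k(\bar\varepsilon^{\,\alpha},\tau^\alpha)=g_k(\bar\varepsilon,\tau)^\alpha$ for $\alpha>0$. Equation (3) says that $g_k=g_0d_0\cdots d_{k-1}$, where $d_0\ge d_1\ge\dots$ is obtained by merging the two lists

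$$\tau_1,\tau_2,\tau_3,\dots\qquad\text{and}\qquad g_0,g_1,g_1,g_2,g_2,\dots \tag{4}$$

For an integer $r\ge0$ we also define

$$b^{(r)}_k=1\quad(0\le k\le r),\qquad b^{(r)}_k=b^{(r)}_{k-1}+b^{(r)}_{\lfloor(k-r)/2\rfloor}\quad(k>r).$$

The numbers $B_k=b^{(0)}_k=1,2,4,6,10,14,20,26,\dots$ count the partitions of $2k$ into powers of two. By a theorem of Mahler [Mah40], refined by de Bruijn [dB48],

$$\ln B_k\sim\frac{(\ln k)^2}{2\ln2}. \tag{5}$$

We begin with two auxiliary results.

**Lemma 4**

- *(i) Let all $\tau_m>0$ and $T_k=\sum_{m\le k}\ln(1/\tau_m)$. If $T_{2k}=O(T_k)$, then $\ln(1/g_k)\sim T_k$.*
- *(ii) If $\tau_{r+1}=0$, then $g_k\le\bar\varepsilon^{\,b_k^{(r)}}$.*
- *(iii) Let $p\in\mathbb Z$ and $\ell_k>0$. If $\ell_k\le\ell_{k-1}+\ell_{\lfloor(k-p)/2\rfloor}$ for all large $k$, then $\ell_k=O(B_k)$. The reverse inequality implies $B_k=O(\ell_k)$. In particular $b_k^{(r)}=\Theta(B_k)$ for fixed $r$.*

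**Proof:** (i) Let $T_{2k}\le DT_k$ and $\ell_k=\ln(1/g_k)$. Then

$$\ell_k=\ell_0+\min_{0\le m\le k}\Big(T_{k-m}+\sum_{l=1}^m\ell_{\lfloor l/2\rfloor}\Big)\le\ell_0+T_k .$$

Fix $0<\delta<1/D$. For $m\le\delta k$ we have $T_k-T_{k-m}\le\delta(T_{2k}-T_k)\le\delta DT_k$. For $m>\delta k$ the sum is at least $(\delta k/2)\,\ell_{k'}$, where $k'=\lfloor\delta k/4\rfloor$. Since $T_k/T_{k'}$ stays bounded, all large $k$ satisfy

$$\ell_k/T_k\ge\min\{1-\delta D,\ 2\ell_{k'}/T_{k'}\}.$$

Iterating this gives $\liminf\ell_k/T_k\ge1-\delta D$, and $\delta$ was arbitrary.

(ii) Only $m\ge k-r$ contributes to (3), and all factors are below one. The claim follows by induction from $b_k^{(r)}=1+\sum_{l=1}^{k-r}b^{(r)}_{\lfloor l/2\rfloor}$.

(iii) The shifted sequence $\ell'_k=\ell_{k-p}$ satisfies the same inequality with $p=0$. Comparing it with a multiple of $B_k$ on an interval $K\le k\le2K$ starts an induction. Since $B_{k-1}\le B_k\le2B_{k-1}$, the shift costs only a constant factor. $\square$

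For a compact operator $E$, let $V_m(E)$ be the product of its $m$ largest singular values, with $V_0=1$ and $V_{-1}=0$. This is the norm of the exterior power $\Lambda^mE$.

**Lemma 5** *Let $E$ be compact and $s,h,u,c\in H$. Put $\sigma=h-Es$ and $G=(I-P)E$, where $P$ is the orthogonal projector onto the span of $\sigma$. Then for all $m\ge0$*

$$\|\sigma\|\,V_m(G)\le\|s\|\,V_{m+1}(E)+\|h\|\,V_m(E),$$

$$V_m(G+uc^T)\le V_m(G)+\|u\|\|c\|\,V_{m-1}(G).$$

**Proof:** For $\xi\in\Lambda^mH$ we have $\|u\wedge\xi\|\le\|u\|\|\xi\|$, with equality if $\xi\in\Lambda^m(u^\perp)$. Since $Gv-Ev$ is a multiple of $\sigma$ for every $v$,

$$\sigma\wedge(\Lambda^mG)\xi=\sigma\wedge(\Lambda^mE)\xi=h\wedge(\Lambda^mE)\xi-(\Lambda^{m+1}E)(s\wedge\xi).$$

The range of $G$ is orthogonal to $\sigma$, so the left side has norm $\|\sigma\|\,\|(\Lambda^mG)\xi\|$. This proves the first inequality. The second follows from

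$$\Lambda^m(G+uc^T)\,\xi=(\Lambda^mG)\xi+u\wedge(\Lambda^{m-1}G)(\iota_c\xi),$$

where the contraction $\iota_c$ is the adjoint of $c\wedge\cdot$ and has norm at most $\|c\|$. $\square$

We can now state the convergence estimate.

**Theorem 6** *On every problem of class $(\bar\varepsilon,\tau)$, in any dimension, both updates satisfy*

$$\varepsilon_k\le5^k\varepsilon_0\max_{0\le m\le k}\ \tau_1\cdots\tau_{k-m}\prod_{l=1}^m\varepsilon_{\lfloor l/2\rfloor}\qquad(k\ge0). \tag{6}$$

*Consequently*

$$5\varepsilon_k\le g_k(5\bar\varepsilon,5\tau)\le g_k(\bar\varepsilon,\tau)^{1/5}. \tag{7}$$

**Proof:** The first part of the proof estimates one step. The second part multiplies these estimates by means of generating functions.

**Part 1** We have $\sigma_i=h_i-E_is_i$, with $h_i=N(x_{i+1})-N(x_i)$ for the residual update and $h_i=J_{i+1}s_i$ for the tangent update. In both cases

$$x_{i+1}=-E_is_i-N(x_i)=\sigma_i-(h_i+N(x_i)).$$

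Lemma 3 gives $\|s_i\|\le\frac54\varepsilon_i$. It also bounds $\|h_i\|+\|h_i+N(x_i)\|$ by $(\frac{17}{32}+\frac1{32})\varepsilon_i^2$ in the first case and by $(\frac5{16}+\frac{13}{16})\varepsilon_i^2$ in the second. Put $G_i=(I-P_i)E_i$, so that $V_m(G_i)\le V_m(E_i)$. Lemma 5 and (2) now yield

$$\varepsilon_{i+1}V_m(G_i)\le\tfrac54\varepsilon_i\big(V_{m+1}(E_i)+\varepsilon_iV_m(E_i)\big),$$

$$V_m(E_{i+1})\le V_m(G_i)+\varepsilon_{i+1}V_{m-1}(G_i).$$

**Part 2** Consider the formal power series $\Phi_i(z)=\sum_mV_m(E_i)z^m$, and write $\preceq$ for coefficientwise inequality. Part 1 gives

$$\varepsilon_{i+1}\,z\,\Phi_{i+1}(z)\preceq\tfrac54\,\varepsilon_i\,(1+\varepsilon_iz)(1+\varepsilon_{i+1}z)\,\Phi_i(z).$$

With $\eta_l=\varepsilon_{\lfloor l/2\rfloor}$ we obtain by induction

$$\varepsilon_kz^k\Phi_k(z)\preceq(\tfrac54)^k\varepsilon_0\,\Phi_0(z)\prod_{l=1}^{2k}(1+\eta_lz).$$

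By Lemma 3, the coefficient of $z^m$ in the last product is at most

$$\prod_{l=1}^m\sum_{j\ge l}\eta_j\le(\tfrac83)^m\eta_1\cdots\eta_m .$$

Comparing coefficients of $z^k$, we find

$$\varepsilon_k\le(\tfrac54)^k\varepsilon_0\sum_{m=0}^k(\tfrac83)^m\,\tau_1\cdots\tau_{k-m}\,\eta_1\cdots\eta_m .$$

Since $\sum_{m\le k}(\frac83)^m\le(\frac{11}3)^k$ and $\frac54\cdot\frac{11}3<5$, this proves (6). The first inequality in (7) follows from (6) by induction. The second holds because $5t\le t^{1/5}$ for $0\le t\le1/8$. $\square$

If $\sum\tau_m^2<\infty$, the inequality of the arithmetic and geometric means turns (6) into a bound of the familiar form $(C/\sqrt k)^k$. Using the product itself gives much more.

**Corollary 7** *Consider a problem of class $(\bar\varepsilon,\tau)$ and either update.*

- *(i) If all $\tau_m>0$ and $T_{2k}=O(T_k)$, then $\varepsilon_k\le(\tau_1\cdots\tau_k)^{1-o(1)}$. This covers $\tau_m=c\,m^{-\alpha}$ and $\tau_m=c\exp(-\beta m^\alpha)$ for all $\alpha,\beta>0$.*
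- *(ii) If $E_0$ has rank at most $r$, then $5\varepsilon_k\le(5\varepsilon_0)^{b_k^{(r)}}$ for all $k$.*
- *(iii) If $E_0$ has rank at most $r$, and $A_i$ is reset to $A_0$ after every $r+m$ steps with $m\ge1$, then the r-order is at least $(m+1)^{1/(r+m)}$.*

**Proof:** Since $T_k/k\to\infty$, replacing $\tau$ by $5\tau$ changes $T_k$ only by $o(T_k)$. Thus (i) and (ii) follow from (7) and Lemma 4. For (iii), apply (ii) to each cycle and use $b^{(r)}_{r+m}\ge m+1$. $\square$

For $m=\lceil r/\ln r\rceil$ the order in (iii) is $1+(1+o(1))\ln(r)/r$, which is the asymptotic behaviour of $\rho_r$. Without restarts, (ii) gives no r-order above one. We show next that this weakness belongs to the method itself.

## 3 Sharpness of the Main Result

We first prescribe a run of the algorithm and then interpolate it with bump functions. This is a standard device, used recently for BFGS in [LLW26]. The run is designed so that $E_i$ is close to a weighted shift along the edges of a directed graph. Each step traverses one edge and replaces it by two lighter ones.

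**Lemma 8** *There is an absolute constant $\kappa>0$ with the following property. Let $p_0,p_1,\dots$ be integers with $p_{j+1}\ge p_j+2$, where either $p_0\ge1$ or $p_j=2j$ for all $j$. Say that the indices $p_j$ $(j\ge0)$ and $p_j-1$ $(j\ge1)$ have level $j$, and call all other indices $k\ge0$ initial. Let $\lambda_k>0$, $\gamma_0>0$ and $\gamma_{k+1}=\lambda_k\gamma_k/2$ satisfy*

$$\sum_k\mu_k\le\kappa,\quad\text{where }\mu_k=\lambda_k+\frac{\lambda_{k+1}}{\lambda_k}, \tag{8}$$

$$\lambda_k\le\kappa\gamma_j\quad\text{whenever $k$ has level $j$.} \tag{9}$$

*Then there are a map $F:\ell^2\to\ell^2$ with $F(0)=0$, $F'(0)=I$ and 1-Lipschitz derivative, and data $x_0,A_0$, with the following properties. The nonzero singular values of $E_0$ are the $\lambda_k$ with $k$ initial, and the residual update gives*

$$\varepsilon_0\le2\gamma_0,\qquad\varepsilon_k\ge\gamma_k/2\quad(k\ge0).$$

*If in addition*

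$$\lambda_{p_j}\le\kappa\gamma_{j+1}\quad\text{whenever }p_j>0, \tag{10}$$

*then $F$ can be chosen so that both updates produce the same iterates. If furthermore $\lambda_{p_j}=O(\gamma_{j+1}^m)$ for every $m$, this $F$ is $C^\infty$.*

**Proof:** The proof has four parts. We define the graph, construct the run, control its deviation from a weighted shift, and interpolate. Constants in $O(\cdot)$ are absolute unless indicated otherwise, and $\kappa$ is taken sufficiently small.

**Part 1** Put $i_0=0$ if $p_0\ge1$ and $i_0=1$ otherwise, so that $p_j>j$ for $j\ge i_0$. For $k\ge i_0$ define coordinate vectors $v_k\in\ell^2$ as follows. If $k=p_j$, then $v_k=v_j$. Otherwise $v_k$ is a coordinate vector not used before. Edge $k$ has tail $v_k$ and head $v_{k+1}$.

Let $Q_{i_0}$ be the set of initial indices if $i_0=0$, and $Q_1=\{1\}$ if $i_0=1$. For $i\ge i_0$ put

$$Q_{i+1}=(Q_i\setminus\{i\})\cup\{p_i,\ p_{i+1}-1\}.$$

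Every edge $k$ enters exactly once, not later than at time $k$. Hence $\min Q_i=i$.

The edges with a given tail form a chain under $k\mapsto p_k$. The edges with a given head form a chain under $k\mapsto p_{k+1}-1$. In either chain an edge enters exactly when its predecessor leaves. Moreover, $p_i$ is the first edge of its head chain, and it has not yet entered at time $i$. Therefore the edges in $Q_i$ have distinct tails, and the edges in $Q_i\cup\{p_i\}$ have distinct heads.

**Part 2** We construct vectors $h_i$ and $c_{i+1}$ for the recursion

$$s_i=-(I+E_i)^{-1}f_i,\qquad f_{i+1}=h_i-E_is_i,\qquad E_{i+1}=(I-u_{i+1}u_{i+1}^T)E_i+u_{i+1}c_{i+1}^T, \tag{11}$$

where $u_i=f_i/\|f_i\|$, in such a way that

$$\|h_i\|=\lambda_{p_i}\|f_i\|,\qquad\|c_{i+1}\|=\lambda_{p_{i+1}-1},\qquad\tfrac12\lambda_i\le\frac{\|f_{i+1}\|}{\|f_i\|}\le2\lambda_i. \tag{12}$$

The induction hypothesis for $i\ge i_0$ is that, after an orthogonal change of coordinates,

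$$u_i=v_i,\qquad E_i=\sum_{k\in Q_i}\lambda_kv_{k+1}a_k^T,\qquad\|a_k-v_k\|_1\le\theta_i\le\tfrac14 . \tag{13}$$

If $i_0=0$, take $f_0=\gamma_0v_0$ and $E_0=\sum_{k\in Q_0}\lambda_kv_{k+1}v_k^T$. By Part 1 this operator has the required singular values. If $i_0=1$, take $E_0=0$, $f_0=\gamma_0v_1$, $h_0=\lambda_0f_0$ and $c_1=\lambda_1v_1$, and note that $v_2=v_1$. In both cases (13) holds for $i=i_0$ with $\theta_{i_0}=0$.

Assume (13) and work in these coordinates. Since $\|E_i\|=O(\lambda_i)$, the numbers

$$\alpha_k=a_k^Tv_i,\qquad\beta_k=a_k^T(I+E_i)^{-1}v_i$$

satisfy $\beta_k=\alpha_k+O(\mu_i)$, and $|\alpha_i-1|\le\frac14$. Put $w=v_{p_i+1}$ and $h_i=-\lambda_{p_i}\|f_i\|\,w$. Then

$$\frac{f_{i+1}}{\|f_i\|}=\lambda_i\beta_i(v_{i+1}+z),\qquad z=\frac1{\lambda_i\beta_i}\Big(\sum_{k\in Q_i\setminus\{i\}}\lambda_k\beta_kv_{k+1}-\lambda_{p_i}w\Big).$$

By Part 1 and (8) we have $z\perp v_{i+1}$ and $\|z\|_1=O(\mu_i)$. This gives the last assertion of (12).

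Let $R$ be the plane rotation that maps $v_{i+1}$ to $u_{i+1}$. With $\omega=(1+\|z\|^2)^{1/2}$ it is given by

$$R=I+(u_{i+1}-v_{i+1})v_{i+1}^T-qz^T,\qquad q=\frac1\omega\Big(v_{i+1}+\frac z{1+\omega}\Big).$$

Thus $\|R^Ta-a\|_1=O(\mu_i)\|a\|$ for every $a$. Also $q^TE_i=\lambda_i\tilde a^T$, where $\|\tilde a-a_i\|_1=O(\mu_i)$. We choose $c_{i+1}=\lambda_{k'}Rv_{k'}$ with $k'=p_{i+1}-1$. The head of edge $k'$ is $v_{i+1}$.

**Part 3** For a coordinate vector $v\ne v_{i+1}$, the corresponding row of $R^TE_{i+1}$ is

$$(Rv)^TE_i=v^TE_i-(z^Tv)\,\lambda_i\tilde a^T.$$

The row corresponding to $v_{i+1}$ is $c_{i+1}^T$. Hence $R^Tu_{i+1}=v_{i+1}$ and $R^TE_{i+1}R=\sum_{k\in Q_{i+1}}\lambda_kv_{k+1}(a_k^+)^T$, where

$$a_k^+=R^T\Big(a_k-\frac{\beta_k}{\beta_i}\tilde a\Big)\quad(k\in Q_i\setminus\{i\}),\qquad a^+_{p_i}=\frac{R^T\tilde a}{\beta_i},\qquad a^+_{k'}=v_{k'} .$$

Put $\hat a=a_i/\alpha_i$. Up to errors of $\ell^1$-norm $O(\mu_i)$, the first two expressions equal $a_k-\alpha_k\hat a$ and $\hat a$. This is a Gauss–Jordan step, and we use the classical fact that such a step preserves diagonal dominance. Indeed, $v_{p_i}=v_i$ and

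$$\|\hat a-v_i\|_1\le\frac{\theta_i-|\alpha_i-1|}{1-|\alpha_i-1|}\le\theta_i .$$

For $k\in Q_i\setminus\{i\}$ we have $v_k\ne v_i$, so $\alpha_k$ is the $v_i$-coordinate of $a_k-v_k$. Therefore

$$\|a_k-\alpha_k\hat a-v_k\|_1\le\|a_k-v_k-\alpha_kv_i\|_1+|\alpha_k|\,\|\hat a-v_i\|_1\le\theta_i-|\alpha_k|+|\alpha_k|\theta_i\le\theta_i .$$

So (13) holds for $i+1$ with $\theta_{i+1}=\theta_i+O(\mu_i)$. By (8), all $\theta_i$ stay below $\frac14$.

**Part 4** Put $N_i=-\sum_{j\ge i}h_j$, $x_i=f_i-N_i$ and $\varepsilon_i=\|x_i\|$. Then (11) gives $x_{i+1}-x_i=s_i$. By (12) we have $\|f_i\|\ge\gamma_i$ and $\|N_i\|\le2\lambda_{p_i}\|f_i\|$. Hence $\frac12\|f_i\|\le\varepsilon_i\le2\|f_i\|$, which yields the stated bounds on $\varepsilon_i$.

Let $J_0=0$ and $J_{i+1}=u_{i+1}c_{i+1}^T$. If (10) holds, take instead

$$J_{i+1}=u_{i+1}c_{i+1}^T+(I-u_{i+1}u_{i+1}^T)\,\frac{h_is_i^T}{\|s_i\|^2}.$$

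The extra term has norm $O(\lambda_{p_i})$, and it vanishes when $p_i=0$. In either case $\zeta_i=\|J_i\|+\|N_i\|/\varepsilon_i$ is $O(\kappa\varepsilon_i)$, by (9) and, where it is assumed, (10).

Fix a smooth function $\chi$ that equals one near $0$ and vanishes on $[\frac1{16},\infty)$. Define

$$F(x)=x+\sum_i\chi\big(\|x-x_i\|^2/\varepsilon_i^2\big)\,\big(N_i+J_i(x-x_i)\big).$$

The $i$-th term is supported in the shell $\frac34\varepsilon_i\le\|x\|\le\frac54\varepsilon_i$, and these shells are disjoint. Its $m$-th derivative is bounded by $\zeta_i\varepsilon_i^{1-m}$ times a constant depending on $m$. Thus $F(0)=0$, $F'(0)=I$, and $F'$ has Lipschitz constant $O(\kappa)\le1$. Under the last hypothesis of the lemma, $\zeta_i=O(\varepsilon_i^m)$ for every $m$. All derivatives of the sum then tend to zero at the origin, so $F$ is $C^\infty$.

We have $F(x_i)=f_i$, $F'(x_i)=I+J_i$ and $u_{i+1}^TJ_{i+1}=c_{i+1}^T$. By (2), the recursion (11) is therefore the run of the residual update. With the second choice of $J_{i+1}$, the direction of the tangent update is

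$$(J_{i+1}-E_i)s_i=\big(\|f_{i+1}\|+c_{i+1}^Ts_i-u_{i+1}^Th_i\big)\,u_{i+1}.$$

For $i\ge i_0$ the scalar factor is $\|f_{i+1}\|(1+O(\mu_i))\ne0$ by (12). For $i=0<i_0$ it is $-\lambda_1\gamma_0\neq0$. So both updates use the same projectors. $\square$

It remains to choose the weights.

**Theorem 9** *Let $H=\ell^2$. For each of the following statements there is a problem of class $(\bar\varepsilon,\tau)$, with globally Lipschitz $F'$, on which it holds.*

*(i) For arbitrary $\tau$: $F$ is linear, and both updates give $\varepsilon_k=(7/8)^k\,\tau_1\cdots\tau_k\,\bar\varepsilon$.*

*(ii) Let $\tau$ have exactly $r\ge0$ nonzero terms, and let $\bar\varepsilon\le\tau_r$ if $r\ge1$.*

- *(a) The residual update gives $\varepsilon_k\ge(c\bar\varepsilon)^{b_k^{(r)}}$ for all $k$, where $c>0$ depends only on $\tau$.*
- *(b) Both updates give $\ln(1/\varepsilon_k)=\Theta(B_k)$.*
- *(c) $F$ is $C^\infty$, and both updates give $\ln\ln(1/\varepsilon_k)\sim(\ln k)^2/(2\ln2)$.*

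*In all three cases the r-order equals one.*

*(iii) Let $\tau_m\le\exp(-\beta m^{1+2\alpha})$ for some $\alpha,\beta>0$, and let $\bar\varepsilon\le\tau_1$. The residual update gives $\varepsilon_k\ge g_k(\bar\varepsilon,\tau)^C$ for all $k$, where $C$ does not depend on $k$.*

**Proof:** We treat the three statements in turn.

**Part 1** We use the weighted shift familiar from the theory of Krylov methods. Let $Se_{m-1}=\frac78\tau_me_m$ on the standard basis $e_0,e_1,\dots$. Take $F(x)=x$, $A_0=(I-S)^{-1}$ and $x_0=\bar\varepsilon e_0$. The singular values of $E_0=S(I-S)^{-1}$ are at most $\tau_m$.

Suppose that $x_i$ is a nonzero multiple of $e_i$, and that $E_i$ is $E_0$ with rows $1,\dots,i$ set to zero. Then $A_i=A_0$ on the closed span of $e_i,e_{i+1},\dots$. Hence $\sigma_i=x_{i+1}=Sx_i$ for both updates, and (i) follows by induction.

**Part 2** Apply Lemma 8 with $p_j=r+2j$, $\gamma_0=\bar\varepsilon/2$ and

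$$\lambda_k=\delta^{(k+1)^2}\tau_r\quad(k<r),\qquad\lambda_k=\delta^{(k+1)^2}\gamma_{j(k)}^{\,q_k}\quad(k\ge r).$$

Here $\delta\le\kappa$ is a small absolute constant, and

- for (a), $j(k)=\lceil(k-r)/2\rceil$ and $q_k=1$;
- for (b), $j(k)=\min\{k,\lfloor(k-r)/2\rfloor+1\}$ and $q_k=1$;
- for (c), $j(k)$ is as in (b) and $q_k=\ln(k+3)$.

Since $j(k)\le k$, this defines $\lambda_k$ and $\gamma_k$ recursively. The factors multiplying $\delta^{(k+1)^2}$ are non-increasing and at most one. So $\mu_k\le\delta^{(k+1)^2}+\delta^{2k+3}$, which gives (8). Condition (9) holds in all cases, (10) holds in (b) and (c), and the smoothness condition holds in (c). Put $\ell_k=\ln(1/\gamma_k)$.

In case (a) there is an absolute constant $C$ with

$$\ell_k\le\ell_{k-1}+\ell_{\lfloor(k-r)/2\rfloor}+Ck^2\qquad(k>r).$$

Let $K=r+16$ and $\hat\ell_k=\ell_k+8C(k+K)^2$. Since $\lfloor(k-r)/2\rfloor+K\ge(k+K)/2$, we get

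$$\hat\ell_k-\hat\ell_{k-1}-\hat\ell_{\lfloor(k-r)/2\rfloor}\le Ck^2+16C(k+K)-2C(k+K)^2\le0 .$$

For $k\le r$ we have $\hat\ell_k\le\ln(1/\bar\varepsilon)+C'$, where $C'$ depends only on $\tau$. By induction $\ell_k\le\hat\ell_k\le(\ln(1/\bar\varepsilon)+C')\,b_k^{(r)}$, which proves (a).

In case (b) the same computation applies for large $k$, with $\lfloor(k-r+1)/2\rfloor$ in place of $\lfloor(k-r)/2\rfloor$. Lemma 4 (iii) then gives $\ell_k=O(B_k)$.

In case (c), for large $k$,

$$\ell_k\le\ell_{k-1}+\ln(k+2)\,\ell_{\lceil k/2\rceil}+Ck^2 .$$

The sequence $\ell_k$ is increasing, and the powers of $\delta$ ensure $k^3=O(\ell_k)$. Summation therefore gives $\ell_{2k}=O(k\ln k)\,\ell_k$. Hence $\ln\ell_{2^m}\le\frac12m^2\ln2+O(m\ln m)$, and so $\ln\ell_k\le(1+o(1))(\ln k)^2/(2\ln2)$.

The opposite inequalities in (b) and (c) follow from Corollary 7 (ii), Lemma 4 (iii) and (5). In all three cases $\ln\ln(1/\varepsilon_k)=o(k)$, so the r-order is one.

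**Part 3** Let $g_k=g_k(\bar\varepsilon,\tau)$. Merge the lists (4) into $d_0\ge d_1\ge\dots$, placing entries of $\tau$ first in case of ties. Let $p_0\ge1$ be the position of $g_0$, and let $p_j-1,p_j$ be the two positions of $g_j$ for $j\ge1$.

Monotonicity and Lemma 4 (i), applied to the sequence $\exp(-\beta m^{1+2\alpha})$, show that $k^{2+2\alpha}=O(\ln(1/g_k))$. Since $d_k^{k+1}\le g_{k+1}/g_0$, there is $c'>0$ with $\ln(1/d_k)\ge c'(k+1)^{1+2\alpha}$ for all $k$.

For $M\ge2$ put

$$C_k=M\big(2-(k+1)^{-\alpha}\big),\qquad\lambda_k=d_k^{\,C_{k+1}},\qquad\pi_k=d_k^{\,C_{k+2}-C_{k+1}},\qquad\gamma_0=\bar\varepsilon/2 .$$

Then $\pi_k\le\exp(-c''M(k+1)^\alpha)$, with $c''>0$ independent of $M$. Choose $M$ so large that $2\sum\pi_k\le\kappa$. Both $\lambda_k$ and $\lambda_{k+1}/\lambda_k$ are at most $\pi_k$, so (8) holds.

From $\lambda_i/2\ge\lambda_i\pi_i=d_i^{\,C_{i+2}}$ we get $\gamma_j\ge g_j^{\,C_{j+1}}$. If $k$ has level $j$, then $d_k=g_j$ and $k\ge j+1$. As the differences $C_{k+1}-C_k$ decrease,

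$$\lambda_k=d_k^{\,C_{k+1}-C_k}\,g_j^{\,C_k}\le\pi_k\gamma_j\le\kappa\gamma_j,$$

which is (9). For the $m$-th initial index $k$ we have $\lambda_k\le d_k=\tau_m$. Lemma 8 therefore gives a problem of class $(\bar\varepsilon,\tau)$ with $\varepsilon_k\ge\gamma_k/2\ge g_k^{2M+1}$. $\square$

These examples also apply in finite dimension. In (ii), the first $k$ steps take place in the span of $x_k$, $f_0$, the common range of $E_0$ and $E_0^T$, and the vectors $h_i,c_{i+1}$ with $i<k$. Compressing $F$ and $A_0$ to any subspace that contains this span preserves both the class and these steps. Hence, in $\mathbb R^n$ with $n\ge r+2k+2$, the worst case of the residual update over the classes in (ii) satisfies

$$(c\bar\varepsilon)^{b_k^{(r)}}\le\sup\varepsilon_k\le(5\bar\varepsilon)^{b_k^{(r)}} .$$

So $b_k^{(r)}$ is the exact worst-case order of the first $k$ steps.

The case $r=0$ means $A_0=F'(x_*)$. Keeping this operator fixed gives quadratic convergence by (2), with $k$-step orders $2,4,8,16,32,\dots$. Residual updating lowers them, in the worst case, to $2,4,6,10,14,\dots$.

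## 4 Conclusions

For a Lipschitz Jacobian, a close starting point and a small compact initial error, the ATR1 iteration obeys the dimension-free bound defined by (3). For polynomial and exponential decay of the singular values, the worst-case number of correct digits in $\ell^2$ is asymptotically the same as on linear problems. For finite rank $r$ it is of the order of the binary partition function. Thus the rank cannot replace the dimension in the r-order of [GSW06]. Restarts give an r-order of at least $1+(1+o(1))\ln(r)/r$ in every dimension.

Three points remain open. Our matching lower bounds do not cover irregular sequences $\tau$ that satisfy neither the condition of Corollary 7 (i) nor that of Theorem 9 (iii). For the tangent update, the exponent in the finite rank case is determined only up to a constant factor. Finally, our slow examples can be made $C^\infty$, but we do not know whether analytic ones exist.

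## References

[dB48] N. G. de Bruijn. On Mahler's partition problem. *Indag. Math.*, 10:210–220, 1948.

[Gay79] D. M. Gay. Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.*, 16:623–630, 1979.

[Gri87] A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.*, 24:684–705, 1987.

[GSW06] A. Griewank, S. Schlenkrich, and A. Walther. A quasi-Newton method with optimal r-order without independence assumption. Preprint, 2006.

[GSW07] A. Griewank, S. Schlenkrich, and A. Walther. Adjoint Broyden a la GMRES. MATHEON Preprint 413, 2007.

[LLW26] B. Liu, C. Li, and Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.

[LYZ21] D. Lin, H. Ye, and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974, 2021.

[Mah40] K. Mahler. On a special functional equation. *J. London Math. Soc.*, 15:115–123, 1940.

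[Mor97] I. Moret. A note on the superlinear convergence of GMRES. *SIAM J. Numer. Anal.*, 34:513–516, 1997.

[SGW10] S. Schlenkrich, A. Griewank, and A. Walther. On the local convergence of adjoint Broyden methods. *Math. Programming*, 121:221–247, 2010.
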